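# Sharp Conditions for Optimal High Dimensional Classification of Spatially Dependent Data on Arbitrary Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifying subjects from brain images requires a rule that copes with many spatially correlated features and few subjects. Li, Zhang and Maiti (2020) gave conditions under which penalized linear discriminant analysis (LDA) is asymptotically optimal. They use separated sites and a regular parametric covariance with bounded eigenvalues and fast decay. They also require $C_p\sqrt{s/n}\to0$, where $n$ is the sample size, $s$ of the $p$ features differ in mean, and $C_p$ is the squared Mahalanobis distance between the classes. We show that in such regular models the necessary and sufficient condition for uniform optimality is $\{s\log(ep/s)+C_p\}/n\to0$. We then remove the spatial restrictions. For the four-parameter Matérn family on arbitrary sites, including dense sampling of a fixed domain, $C_p$ is multiplied only by an iterated logarithm. The parametric form can be dropped as well. For the class of all Gaussian scale mixtures with a nugget, $C_p$ is multiplied by $(\log n)^2$ when the dimension, the conditioning and the aspect ratio of the sites are polynomial in $n$. This factor cannot be improved in general.

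## 1 Introduction

A structural MRI study of Alzheimer's disease records many thousands of voxels on a few hundred subjects. Nearby voxels are strongly correlated, and a good classifier should use this. However, the brain does not grow when the resolution improves, so the covariance matrix becomes ill-conditioned. Its functional form is also rarely known. This paper asks how much these two facts cost.

Let $Y_{k1},\dots,Y_{kn_k}\sim N_p(\mu_k,\Sigma)$, $k=1,2$, be independent training samples. Put $n=n_1+n_2\ge4$ and assume $n_1,n_2\ge\pi_0n$ for a fixed $\pi_0>0$. Write
$$
\Delta=\mu_1-\mu_2\ne0,\qquad \mu=\tfrac12(\mu_1+\mu_2),\qquad \beta=\Sigma^{-1}\Delta,\qquad C_p=\Delta^\top\Sigma^{-1}\Delta .
$$
A new observation comes from either class with probability $1/2$. Let $W$ be the misclassification rate of a classifier, given the training data. The Bayes rule uses the sign of $\beta^\top(x-\mu)$ and has rate $W_{OPT}=\Phi(-\sqrt{C_p}/2)$. We study the loss
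$$
\mathcal L=\log(W/W_{OPT})\ge0 .
$$
A classifier is *asymptotically optimal* if $\mathcal L\to0$ in probability. When $C_p\to\infty$, this is much stronger than $W\to0$.

Plug-in LDA breaks down for large $p$ (Bickel and Levina, 2004; Fan and Fan, 2008). Shao et al. (2011) threshold $\Delta$ and $\Sigma$. Their conditions for optimality include $C_ps/n\to0$ when $\Delta$ has $s$ large entries. Cai and Liu (2011) assume instead that $\beta$ is $s$-sparse. In that model, with an unstructured covariance, Cai and Zhang (2019) obtain the minimax excess risk up to a factor $e^{o(C_p)}$, provided $C_ps\log p=o(n)$. Both Shao et al. and Cai and Zhang assume bounded eigenvalues. Fan, Jin and Yao (2013) and Minsker, Ndaoud and Shen (2021) study when and how fast $W$ vanishes, rather than its ratio to $W_{OPT}$.

The closest work is Li, Zhang and Maiti (2020), abbreviated LZM. They assume separated sites, bounded eigenvalues, and a smooth, identifiable, isotropic parametric covariance that decays fast. Their main result (Theorem 6) states optimality when $s/n\to0$ and either $C_p$ is bounded or
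$$
C_p\max\Big\{\frac{w^d}{\sqrt{np}},\ \frac1w,\ \sqrt{\frac sn}\Big\}\to0. \tag{1.1}
$$
Here $w$ is a tapering range and $d$ is the dimension of the domain.

We construct a classifier, TPE-LDA, which for $C_p\ge1$ satisfies
$$
\mathcal L=O_P\Big(\frac{s\log(ep/s)}{n}+\frac{C_pD}{n}\Big). \tag{1.2}
$$
The number $D$ is a dimension of the covariance model. Sparsity and signal strength enter through a sum, whereas the conditions above involve products. The constant in (1.2) does not depend on the sites or on the eigenvalues.

The table lists our bounds on $D$. The eigenvalues lie in $[1/B,B]$, where $B$ may diverge, and $R$ is the ratio of the largest to the smallest distance between sites.

| Covariance model | Order of $D$ | Matching lower bound |
|---|---|---|
| Regular parametric, as in LZM | $1$ | for every such model, if $C_p\le n$ |
| Analytic parametric, including Matérn on any sites | $\log\log(nB)$ | for some analytic family |
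| All Gaussian scale mixtures with a nugget | $\log(npB)\log(2R)$ | for some sites, with $p=n$, $B=2$ |

We use several existing ideas. Estimation by pairwise tests is due to Le Cam (1973) and Birgé (2006), and the penalty is of the type introduced by Birgé and Massart (2001). The quadratic effect of errors in the direction and intercept is classical (Efron, 1975). Entropy bounds through polynomial approximation appear in Yomdin and Comte (2004) and, for Laplace transforms, in Gao, Li and Wellner (2010). Lower bounds based on the angle between Bayes rules appear in Azizyan, Singh and Wasserman (2013) and Cai and Zhang (2019).

Section 2 describes the spatial models and gives the lower bounds. Section 3 constructs the classifier and states the main theorem. Section 4 discusses what remains open. All proofs of theorems are in the Supplementary Material.

## 2 Limits of classification under spatial models

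### 2.1 Spatial models

The features are observed at $p\ge2$ distinct sites in $\mathbb R^d$, with pairwise distances $h_{ij}$. Put $h_{\min}=\min_{i\ne j}h_{ij}$ and $R=\max_{i,j}h_{ij}/h_{\min}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=x^\top Ax$. Positive constants $c,K$ may change from line to line. They depend only on $\pi_0$ unless we say otherwise.

A covariance model is a set $\mathcal S$ of positive definite $p\times p$ matrices. The following assumption is in force throughout.

**A1.** All members of $\mathcal S$ have eigenvalues in $[1/B,B]$. The number $B\ge2$ may depend on $n$ in any way.

We compare matrices in the metric of Thompson (1963),
$$
\rho(A,A')=\max_{x\ne0}\Big|\log\frac{x^\top Ax}{x^\top A'x}\Big| . \tag{2.1}
$$
We say that $\mathcal S$ has *dimension at most* $D\ge1$ if the following holds for all $r\ge\delta\ge n^{-1/2}$: every subset of $\mathcal S$ whose pairwise $\rho$-distances lie in $[\delta,r]$ has at most $(2e^rr/\delta)^D$ elements.

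Each result below uses only some of the next assumptions.

**A2.** $\mathcal S=\{\Sigma(\theta):\theta\in\Xi\}$ with $\Xi\subset[-1,1]^q$, and $\|\Sigma(\theta)-\Sigma(\theta')\|\le B\|\theta-\theta'\|$.

**A3.** In A2, also $\|\Sigma(\theta)-\Sigma(\theta')\|\ge\|\theta-\theta'\|/B$ whenever $\|\theta-\theta'\|\le1/B$.

**A4.** $\mathcal S\subset\{\Sigma(\theta):\theta\in[-1,1]^q\}$, a family of real symmetric matrices. For a fixed $a>0$, the map $\Sigma(\cdot)$ extends holomorphically to $\{z\in\mathbb C^q:\max_j\operatorname{dist}(z_j,[-1,1])<a\}$, with $\|\Sigma(z)\|\le B$ there.

**A5.** Every member of $\mathcal S$ equals $[\gamma(h_{ij})]$ for a function
$$
\gamma(h)=\gamma_0\,1\{h=0\}+\int_{[0,\infty)}e^{-wh^2}\,dF(w),
$$
where $\gamma_0\ge0$ and $F$ is a finite positive measure.

The model of LZM satisfies A1–A3 with fixed $B$. The Matérn family satisfies A4 on any sites. Both facts are checked in the Remarks on the assumptions. Assumption A4 does not require identifiability.

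Assumption A5 is nonparametric and imposes no decay. By Schoenberg (1938), the integrals in A5 are exactly the continuous isotropic covariance functions that are valid in every dimension. They include the Matérn, powered exponential and Cauchy families and all their mixtures.

**Theorem 1.** *The model $\mathcal S$ has dimension at most $D$ in each of the following cases, where $K$ depends only on $q$ and $a$.*

1. *$D=K\log(nB)$ under A2, and $D=K\log B$ under A2 and A3.*
2. *$D=K\log\log(nB)$ under A4.*
3. *$D=K\log(npB)\log(2R)$ under A5.*

The proof is in Section S1.

### 2.2 Lower bounds for the misclassification rate

For $C\ge1$ and $1\le s\le p$, let $\Theta(\mathcal S,s,C)$ consist of the parameters with $\Sigma\in\mathcal S$, at most $s$ nonzero entries in $\Delta$, and $C\le C_p\le4C$. All of these may depend on $n$. We call a loss $x_n$ *unavoidable* if, for all large $n$, every classifier satisfies
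$$
\sup_{\Theta(\mathcal S,s,C)}P(\mathcal L\ge x_n)\ge\tfrac14 .
$$

**Theorem 2.**

1. *Let $s\ge2$ and $p\to\infty$. Suppose $\mathcal S$ contains a matrix with condition number at most a fixed $\kappa$. Then $c\min\{C,s\log(ep/s)/n\}$ and $c\min\{1,C/n\}$ are unavoidable, with $c=c(\kappa)$.*
2. *Let $\log\log(nB)=o(n)$ and $p\ge\log(nB)/a$. There is a model satisfying A4 with $q=1$ for which $cC\log\log(nB)/n$ is unavoidable, with $c=c(a)$.*
3. *Let $p=n$, $n^7\le R_0\le\exp(n^{1/100})$ and $s\ge(\log n\log R_0)^4$. There are collinear sites with $R\le R_0$ such that $cC\log n\log R_0/n$ is unavoidable for the model of all matrices allowed by A1 and A5 with $B=2$.*

The proof is in Section S2. Part 1 holds even when $\Sigma$ is known. Parts 2 and 3 hold even when both means are known.

## 3 Classification using tournament and penalized estimates (TPE-LDA)

### 3.1 The tournament and penalized estimation (TPE)

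Let $\bar Y_1,\bar Y_2$ be the class means and $S$ the pooled sample covariance, with divisor $n-2$. Put $U=\bar Y_1-\bar Y_2$ and $\tau=1/n_1+1/n_2$. Then $U\sim N(\Delta,\tau\Sigma)$ is independent of $S$. Define $H(k)=k\log(e^2p/k)$ and $H(0)=0$. Let $\|v\|_0$ count the nonzero entries of $v$. Fix a model $\mathcal S$ of dimension at most $D$.

> **TPE procedure**
>
> 1. Take a maximal subset $\mathcal N\subset\mathcal S$ with pairwise $\rho$-distances at least $\sqrt{D/n}$. It is finite by A1.
> 2. For each pair $\{A,A'\}\subset\mathcal N$, fix a vector $x$ attaining the maximum in (2.1). Say that $A'$ *beats* $A$ if
> $$\Big|\log\frac{x^\top Sx}{x^\top A'x}\Big|\le\Big|\log\frac{x^\top Sx}{x^\top Ax}\Big| .$$
> 3. Let $\hat\Sigma$ minimize $G(A)=\max\{\rho(A,A'):A'\text{ beats }A\}$ over $\mathcal N$, with $\max\emptyset=0$.
> 4. Let $\hat\Delta$ minimize $\|U-v\|^2_{\hat\Sigma^{-1}}+48\,\tau H(\|v\|_0)$ over $v\in\mathbb R^p$.

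Ties are broken in a fixed order. The procedure uses neither $s$ nor $C_p$, and it involves no tapering.

#### 3.1.1 Consistency of TPE

The model need not be correct. Let $\eta=\inf_{A\in\mathcal S}\rho(A,\Sigma)$ measure its misspecification.

**Theorem 3.** *There are absolute constants $c,K$ such that, if $t\ge1$ and $D+t\le cn$, then with probability at least $1-e^{-t}$,*
$$
\rho(\hat\Sigma,\Sigma)\le5\eta+K\sqrt{(D+t)/n}.
$$

In Theorems 4 and 5, $s=\|\Delta\|_0$. Call coordinate $j$ *weak* if $0<\Delta_j^2\le400\,\tau\lambda_{\max}(\Sigma)\log(e^2p/s)$. Let $s_0$ be the number of weak coordinates, and put
$$
\psi=\frac{s+s_0\log(ep/s)}n\le\frac{2s\log(ep/s)}n .
$$

**Theorem 4.** *Condition on $S$ and suppose that $\rho(\hat\Sigma,\Sigma)\le\log2$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\|\hat\Delta-\Delta\|^2_{\hat\Sigma^{-1}}+\big|(\hat\Delta-\Delta)^\top\hat\Sigma^{-1}(U-\Delta)\big|\le K(\psi+t/n).
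$$

Both theorems are proved in Section S3.

### 3.2 The TPE-LDA classifier

With $\hat\mu=(\bar Y_1+\bar Y_2)/2$, TPE-LDA assigns $x$ to class 1 if and only if
$$
(x-\hat\mu)^\top\hat\Sigma^{-1}\hat\Delta>0 .
$$
The following is our main result.

**Theorem 5.** *Let $\Sigma$ be any positive definite matrix, let $t\ge1$, and put*
$$
\varepsilon=\psi+\frac tn+C_p\Big(\eta^2+\frac{D+t}n\Big).
$$
*With probability at least $1-4e^{-t}$, TPE-LDA satisfies*
$$
\log\frac W{W_{OPT}}\le K\big(1+C_p^{-1/2}\big)\min\{\varepsilon,C_p\},
$$
*where $K$ depends only on $\pi_0$. In particular, TPE-LDA is asymptotically optimal whenever $\psi+C_p(\eta^2+D/n)\to0$.*

**Corollary 1.** *Assume A1–A3 with fixed $B$ and $q$. Let $s\ge2$, $C\ge1$ and $p\to\infty$. There is a classifier that is asymptotically optimal uniformly over $\Theta(\mathcal S,s,C)$ if and only if*
$$
\frac{s\log(ep/s)+C}{n}\to0 .
$$
*For $C\le n$, the minimax order of $\mathcal L$ in probability is $\min\{C,(s\log(ep/s)+C)/n\}$. TPE-LDA attains both the threshold and this order.*

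**Corollary 2.** *Let the sites be arbitrary, and suppose that $\Sigma\in\mathcal S$ and $\psi\to0$.*

1. *Let $\mathcal S$ be the Matérn family, with any nugget fraction in $[0,1]$ and with variance, range and smoothness in fixed compact subintervals of $(0,\infty)$. Put $h_*=\min(1,h_{\min})$. Then TPE-LDA is asymptotically optimal if $C_p\log\log(np/h_*)=o(n)$.*
2. *Under A5, TPE-LDA is asymptotically optimal if $C_p\log(npB)\log(2R)=o(n)$. When $p,B,R$ are at most polynomial in $n$, it suffices that $C_p(\log n)^2=o(n)$. No weaker growth condition on $C_p$ gives uniform optimality for all such sites and models.*

These results are proved in Section S4.

To compare with LZM, consider their setting, in which $D=O(1)$ and $\eta=0$. Condition (1.1) implies $C_p/n\to0$. With the SCAD penalty, their conditions 7 and 9 force every nonzero $|\Delta_j|$ to exceed a tuning level $\lambda_n\gg\sqrt{s/n}$. If $s\ge\log(ep)$, no coordinate is weak for large $n$, so $\psi=s/n$. Otherwise $\psi\le2\log^2(ep)/n$.

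Theorem 5 therefore gives their optimality conclusion whenever $\log p=o(\sqrt n)$, and for any $p$ if $\lambda_n\gg\sqrt{\log p/n}$. It also gives $W\to0$ whenever $C_p\to\infty$, since then $\mathcal L=o_P(C_p)$. Their statement places no limit on $p$, but some limit is necessary. Indeed, take $s=2$, $C=1$ and $\log p\ge n$ in the proof of Theorem 2(1). This gives a constant loss with nonzero entries of constant size.

For example, let the nonzero entries of $\Delta$ have constant size and let $\log p=o(n)$, so that $C_p\asymp s$. Condition (1.1) requires $s=o(n^{1/3})$. Theorem 5 requires only $s=o(n)$.

## 4 Conclusion and discussion

The loss of a spatial classifier splits into a cost of finding the signal and a cost of learning the intercept and covariance. Only the second grows with $C_p$. Separation of sites, decay of correlations and identifiability of parameters are not needed. In the models studied here, poor conditioning costs at most logarithmic factors.

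Three limitations remain. First, we do not know whether the iterated logarithm is needed for the Matérn family itself, because Theorem 2(2) uses a different analytic family. Second, Theorem 2(3) concerns unfavourable sites, and regular grids may be easier. Third, the general procedure is an exhaustive search, and we report no numerical study. Under A1–A2 with fixed $B$ and $q$, which covers the setting of LZM, Section S4 gives a polynomial time version with the same rate.

## Remarks on the assumptions

**Remarks on A2 and A3.** Conditions 3 and 6 of LZM bound the eigenvalues of $\Sigma(\theta_0)$, and the first two derivatives of $\Sigma(\theta)$ near the true value $\theta_0$. Put $E=\sum_ku_k\partial_k\Sigma(\theta_0)$. Their conditions 4 and 5, with the nonsingular limiting information that their proofs use, give
$$
\operatorname{tr}(\Sigma^{-1}E\Sigma^{-1}E)\ge cp\|u\|^2 .
$$
Hence $\|E\|\ge c\|u\|$. Taylor's formula then yields A1–A3 with fixed $B$ on a fixed ball around $\theta_0$, which is where their local maximizer lies. The same argument works, after rescaling, on any compact convex parameter set where these conditions hold uniformly.

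**Remarks on A4.** Let $\omega$ be the nugget fraction, $\nu$ the smoothness and $\vartheta$ the inverse squared range. The Matérn covariance can be written as
$$
\gamma(h)=\sigma^2\omega1\{h=0\}+\frac{\sigma^2(1-\omega)}{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u}e^{-\vartheta h^2/(4u)}\,du .
$$
Take a small complex neighbourhood of the parameter box, on which $\operatorname{Re}\nu$ and $\operatorname{Re}\vartheta$ are bounded away from zero. There $\gamma(h)$ is holomorphic in $(\sigma^2,\omega,\nu,\vartheta)$ and bounded uniformly in $h$. Thus $\|\Sigma(z)\|\le Kp$, with constants depending on the box.

For real parameters, each matrix $[e^{-\vartheta h_{ij}^2/(4u)}]$ is positive semidefinite. If $u\le u_*=\min\{1,\vartheta h_{\min}^2/(4\log2p)\}$, its off-diagonal entries are at most $1/(2p)$, so it dominates $I/2$. It follows that $\lambda_{\min}(\Sigma)\ge cu_*^\nu$. After rescaling the box, A1 and A4 hold with $\log B\le K\log(2p/h_*)$.

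# Supplementary Material

## S1 Proofs for the dimension of spatial models

We use two known facts.

- **Auerbach's lemma.** An $m$-dimensional normed space has linear functionals $\ell_1,\dots,\ell_m$ with $\max_j|\ell_j(E)|\le\|E\|\le m\max_j|\ell_j(E)|$ for all $E$.
- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $N\ge q$ real polynomials of degree at most $k$ in $q$ variables takes at most $(8ekN/q)^q$ sign vectors in $\{-,0,+\}^N$.

**Proof of Theorem 1.** Let $\mathcal E\subset\mathcal S$ have at least two elements, with pairwise distances in $[\delta,r]$, where $\delta\ge n^{-1/2}$. Put $X=2e^rr/\delta\ge2$. We must show that $|\mathcal E|\le X^D$.

*Part 1.* By A1 and the mean value theorem for the logarithm,
$$
B^{-1}\|A-A'\|\le\rho(A,A')\le B\|A-A'\|\qquad(A,A'\in\mathcal S).
$$
Choose one parameter for each member of $\mathcal E$. Under A2 these parameters are $\delta/B^2$-separated. A volume comparison gives $|\mathcal E|\le(KB^2\sqrt n)^q\le X^{K\log(nB)}$.

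Under A3, divide the cube into $(KB)^q$ cells of diameter at most $1/B$. The chosen parameters in one cell are within $B^2r$ of each other. Hence $|\mathcal E|\le(KB)^q(KB^4r/\delta)^q\le X^{K\log B}$.

*A reduction for parts 2 and 3.* The diameter of $\mathcal S$ is at most $2\log B$, so we may assume $e^r\le B^2$. Fix $A_0\in\mathcal E$ and put
$$
\|E\|_\circ=\|A_0^{-1/2}EA_0^{-1/2}\|\le B\|E\| .
$$
For $A,A'\in\mathcal E$, the ratios $x^\top Ax/x^\top A_0x$ lie in $[e^{-r},e^r]$. Therefore $\|A-A_0\|_\circ\le re^r$ and $\|A-A'\|_\circ\ge e^{-r}\rho(A,A')$.

Replace each $A\in\mathcal E$ by an approximant within $\zeta=1/(4B^3\sqrt n)$ in operator norm. This moves $A$ by at most $\delta e^{-r}/4$ in $\|\cdot\|_\circ$. In this norm the approximants have pairwise distances in $[\delta',r']$, where
$$
\delta'=\delta e^{-r}/2,\qquad r'=3re^r,\qquad r'/\delta'\le X^3 . \tag{S.1}
$$

*Part 2.* Divide $[-1,1]^q$ into $K$ cubes of half-side at most $a/4$. Expand $\Sigma(\theta)$ at the centre of one cube. By Cauchy's inequality with radius $a/2$, the term with multi-index $\alpha$ has norm at most $B2^{-|\alpha|}$ on that cube.

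Let $P(\theta)$ be the sum of the terms with all $\alpha_j<k$. Its error is at most $Bq2^{q-k}$, which is below $\zeta$ for some $k\le K\log(nB)$. The polynomial $P$ has degree at most $qk$ and takes values in a linear space of dimension $m\le k^q$. Take Auerbach functionals $\ell_j$ for this space with the norm $\|\cdot\|_\circ$.

Let $\theta_1,\dots,\theta_M$ be the parameters of the members of $\mathcal E$ in this cube. Consider the polynomials
$$
\theta\mapsto\ell_j\big(P(\theta)-P(\theta_1)\big)-i\delta'/m,\qquad 1\le j\le m,\quad i\in\mathbb Z,\quad|i|\le mr'/\delta' .
$$
There are at most $3m^2X^3$ of them. By (S.1), any two of $P(\theta_1),\dots,P(\theta_M)$ differ by at least $\delta'/m$ in some $\ell_j$, and by at most $r'$ in every $\ell_j$. So $\theta_1,\dots,\theta_M$ have distinct sign vectors, and $M\le(Kk^{2q+1}X^3)^q$. Summing over the cubes gives $|\mathcal E|\le X^{K\log\log(nB)}$.

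*Part 3.* The mass of $F$ is at most $\gamma(0)\le B$. Hence $f(x)=\int e^{-wx}dF(w)$ is holomorphic and bounded by $B$ on $\operatorname{Re}x>0$. Cover the values $h_{ij}^2$, $i\ne j$, by at most $1+2\log_2R$ disjoint intervals of the form $[u,2u)$. On each, the Taylor polynomial of $f$ at $3u/2$ of degree $k-1$ has error at most $2B3^{-k}$.

Use this piecewise polynomial for the off-diagonal entries, and keep the constant diagonal. The error in operator norm is at most $2pB3^{-k}$, which is below $\zeta$ for some $k\le K\log(npB)$. All approximants lie in one linear space of dimension $m\le1+k(1+2\log_2R)$. By (S.1) and a volume comparison, $|\mathcal E|\le(3r'/\delta')^m\le X^{5m}$. ∎

## S2 Proofs for the lower bounds

Let $g_\Sigma$ be the $N(0,\Sigma)$ density. The class densities are $g_\Sigma(x-\mu)\exp\{-C_p/8\pm\beta^\top(x-\mu)/2\}$. If a fixed rule differs from the Bayes rule on a set $Z$, then $W-W_{OPT}$ is half the integral over $Z$ of their absolute difference. Since $W_{OPT}\le e^{-C_p/8}/\sqrt{C_p}$,
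$$
\frac W{W_{OPT}}-1\ge\sqrt{C_p}\int_Zg_\Sigma(x-\mu)\sinh\frac{|\beta^\top(x-\mu)|}2\,dx . \tag{S.2}
$$

Write $[v]=v/\|v\|$. For unit vectors $e,\tilde e$ and scalars $\alpha,\tilde\alpha>0$, we have $\|\alpha e-\tilde\alpha\tilde e\|^2\ge\alpha\tilde\alpha\|e-\tilde e\|^2$. It follows that, for invertible $M$,
$$
\|[Mv]-[M\tilde v]\|\ge\frac{\|[v]-[\tilde v]\|}{\|M\|\,\|M^{-1}\|}. \tag{S.3}
$$

**Lemma 1.** *Take two parameters with $\mu=0$, $C_p\ge C$, and Bayes directions $\beta,\tilde\beta$. Suppose that $\Sigma$ and $\tilde\Sigma$ have eigenvalues in $[1/\kappa,\kappa]$, and that $\Sigma-\tilde\Sigma$ has trace norm at most 1. Then every fixed rule has $\mathcal L\ge c(\kappa)\,C\|[\beta]-[\tilde\beta]\|^2$ under at least one of the two parameters.*

**Proof.** Define $V^{-1}=\Sigma^{-1}+(\tilde\Sigma^{-1}-\Sigma^{-1})_+$, using the positive part of a symmetric matrix. Both $V^{-1}-\Sigma^{-1}$ and $V^{-1}-\tilde\Sigma^{-1}$ are positive semidefinite with trace at most $\kappa^2$. Thus $\det(\Sigma V^{-1})$ and $\det(\tilde\Sigma V^{-1})$ are at most $e^{\kappa^3}$. It follows that $g_\Sigma,g_{\tilde\Sigma}\ge cg_V$. The eigenvalues of $V$ lie in $[1/(2\kappa),\kappa]$.

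Put $b=V^{1/2}\beta$ and $\tilde b=V^{1/2}\tilde\beta$. Both have length at least $\ell=c\sqrt C$. By (S.3), their angle $\alpha\in[0,\pi]$ is at least $c\|[\beta]-[\tilde\beta]\|$.

Substitute $x=V^{1/2}z$ and project $z$ onto a plane containing $b$ and $\tilde b$. The set $\{b^\top z>0>\tilde b^\top z\}$ is a wedge of angle $\alpha$. At each of its points the given rule differs from one of the two Bayes rules. On the middle half of the wedge, at planar radius $r$, both $|b^\top z|/2$ and $|\tilde b^\top z|/2$ are at least $yr$, where $y=\frac\ell2\sin(\alpha/4)$.

By (S.2), the two values of $W/W_{OPT}-1$ have sum at least
$$
c\sqrt C\,\frac\alpha{4\pi}\int_0^\infty re^{-r^2/2}\sinh(yr)\,dr=c\sqrt C\,\frac\alpha{4\pi}\sqrt{\frac\pi2}\;ye^{y^2/2}.
$$
This is at least $2xe^x$ with $x=c'C\alpha^2$, for a small $c'=c'(\kappa)$. Finally, $1+xe^x\ge e^x$. ∎

*Reduction to testing.* Take $M$ parameters such that no fixed rule has $\mathcal L<x$ under two of them. Any classifier then defines a test, which reports the parameter under which the trained rule has $\mathcal L<x$, if there is one. This test errs only when $\mathcal L\ge x$. By Fano's inequality, $x$ is unavoidable if $M\ge16$ and all Kullback–Leibler divergences between the training distributions are at most $\frac14\log M$.

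*Packing.* By Lemma 4.10 of Massart (2007), for $1\le k\le N/4$ there is a set $\mathcal V(N,k)$ of $k$-sparse unit vectors in $\mathbb R^N$ such that
$$
\tfrac12\le\|v-\tilde v\|^2\le2\quad(v\ne\tilde v),\qquad\log|\mathcal V(N,k)|\ge0.2\,k\log(N/k).
$$
These are normalized binary vectors, so $|\mathcal V(N,k)|\le2^N$.

**Lemma 2.** *Let $u$ be an $s$-sparse unit vector. Let $\mathcal V$ be a set of $M$ unit vectors orthogonal to $u$, with pairwise distances at least $1/2$. Assume $M\to\infty$ and $\log M=o(n)$. Put $\delta^2=c_1\log M/n$, for a small absolute constant $c_1$. Suppose that $\mathcal S$ contains matrices $\Sigma_v$ satisfying, uniformly over $v,\tilde v\in\mathcal V$,*
$$
\|\Sigma_v-I\|=o(1),\qquad\big\|\Sigma_v-\Sigma_{\tilde v}-\delta\{u(v-\tilde v)^\top+(v-\tilde v)u^\top\}\big\|_F=o(\delta).
$$
*Suppose also that each $\Sigma_v-\Sigma_{\tilde v}$ has trace norm at most 1. Then $cC\log M/n$ is unavoidable.*

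**Proof.** Take $\mu=0$ and $\Delta=\sqrt{2C}\,u$, so that $C_p=2C(1+o(1))$. For $v\ne\tilde v$,
$$
\Sigma_v^{-1}u-\Sigma_{\tilde v}^{-1}u=-\Sigma_v^{-1}(\Sigma_v-\Sigma_{\tilde v})\Sigma_{\tilde v}^{-1}u=-\delta(v-\tilde v)+o(\delta).
$$
Both vectors on the left are $u+o(1)$. On the segment joining them, the derivative of $x\mapsto[x]$ is $I-uu^\top+o(1)$. Since $v-\tilde v\perp u$, the normalized Bayes directions are at least $\delta/4$ apart for large $n$. Lemma 1 then separates the parameters at the level $cC\delta^2$.

Each divergence is at most its symmetrized version,
$$
\tfrac n2\operatorname{tr}\{(\Sigma_{\tilde v}^{-1}-\Sigma_v^{-1})(\Sigma_v-\Sigma_{\tilde v})\}\le Kn\delta^2\le\tfrac14\log M .
$$
The reduction to testing completes the proof. ∎

**Proof of Theorem 2.** Multiplying all observations by a constant does not change the classification problem. We use this in parts 1 and 2.

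*Part 1, the cost of sparsity.* Fix $\Sigma\in\mathcal S$, rescaled to have eigenvalues in $[1/\kappa,\kappa]$. Put $k=\max(1,\lfloor s/8\rfloor)\le s-1$, and place $\mathcal V(p-1,k)$ on coordinates $2,\dots,p$. Its size $M$ satisfies $\log M\ge cs\log(ep/s)\to\infty$. Take $\mu=0$ and $\Delta_v=\alpha e_1+yv$, where
$$
\alpha^2(\Sigma^{-1})_{11}=\frac{9C}4,\qquad y^2=\min\Big\{\frac C{4\kappa},\frac{\log M}{\kappa n}\Big\}.
$$
The triangle inequality gives $C\le C_p\le4C$. By (S.3), the normalized Bayes directions are $cy/\sqrt C$-separated. The divergences equal $\frac n8\|\Delta_v-\Delta_{\tilde v}\|^2_{\Sigma^{-1}}\le\frac14\log M$. By Lemma 1 and the reduction to testing, $cy^2$ is unavoidable.

*Part 1, the cost of the intercept.* Fix $\Sigma$ and a 1-sparse $\Delta$ with $C_p=C$. Take $\mu=\pm y\Delta/\sqrt C$, where $y=1/(2\sqrt n)$. After whitening, the four class distributions differ only in the coordinate $z=\beta^\top x/\sqrt C$. The two Bayes rules disagree on $|z|<y$. Apply (S.2) on the set $|z|\le y/2$. The two values of $W/W_{OPT}-1$ then have sum at least $cCy^2$.

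So every fixed rule has $\mathcal L\ge c\min(1,C/n)$ under one of the two parameters. The divergence between the training distributions is $2ny^2=1/2$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of them.

*Part 2.* Put $m=\lfloor\log(nB)/(4\pi a)\rfloor$ and $\delta^2=c_1\log m/n$. On coordinates $2,\dots,2m+1$ define
$$
v(\theta)=m^{-1/2}(\cos\pi j\theta,\ \sin\pi j\theta)_{j=1}^m,
$$
and let
$$
\Sigma(\theta)=\frac2B\big[I+\delta\{e_1v(\theta)^\top+v(\theta)e_1^\top\}\big].
$$
For $|\operatorname{Im}z|<a$ we have $\delta\|v(z)\|\le\delta e^{\pi ma}\le\delta(nB)^{1/4}=o(B^2)$. Since $B\ge2$ and $\delta\to0$, A1 and A4 hold for large $n$. The vectors $v(-1+2i/m)$, $1\le i\le m$, are orthonormal. After rescaling, Lemma 2 applies with $u=e_1$ and $M=m$.

*Part 3, step 1: a large space of perturbations.* Put
$$
J=\lfloor(\log n)/100\rfloor,\qquad L=\lfloor(\log R_0)/2\rfloor,\qquad m=JL\le n^{1/50}.
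$$
Let $w_k=e^{k/J}\in[1,e^L]$ for $0\le k\le m$. Let $\mathcal F$ be the $m$-dimensional space of functions
$$
f(x)=\sum_{k=0}^mf_ke^{-w_kx}\quad(x\ge0),\qquad\sum_kf_k=0 .
$$
Write $|f|_1=\sum_k|f_k|$. We claim that, for large $n$,
$$
|f|_1\le n^{1/4}\|f\|_\infty\qquad(f\in\mathcal F). \tag{S.4}
$$
Since $|f(x)|\le|f|_1e^{-x}$, we have $|f(x)|\le(\|f\|_\infty|f|_1)^{1/2}e^{-x/2}$. For $z=1/L+i\xi$ this gives
$$
\Big|\Gamma(z)\sum_kf_kw_k^{-1/L}e^{-i\xi k/J}\Big|=\Big|\int_0^\infty f(x)x^{z-1}dx\Big|\le KL(\|f\|_\infty|f|_1)^{1/2}.
$$
By Stirling's formula and the continuity of $1/\Gamma$, $|\Gamma(z)|\ge ce^{-2|\xi|}$ uniformly for $0<\operatorname{Re}z\le1$. The sum on the left is a trigonometric polynomial in $\xi$ with period $2\pi J$. Its coefficients are bounded by its maximum over $|\xi|\le\pi J$. As $w_k^{-1/L}\ge e^{-1}$,
$$
|f_k|\le KLe^{2\pi J}(\|f\|_\infty|f|_1)^{1/2}.
$$
Summing over $k$ yields $|f|_1\le Km^2L^2e^{4\pi J}\|f\|_\infty\le Kn^{0.19}\|f\|_\infty$. This proves (S.4).

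*Part 3, step 2: the sites.* Fix a basis of $\mathcal F$ and choose $x_1,\dots,x_m$ to maximize the absolute determinant of its evaluation matrix. The maximum is positive. It is attained because the functions vanish at infinity. By Cramer's rule, there are $\ell_1,\dots,\ell_m\in\mathcal F$ with $\ell_j(x_i)=1\{i=j\}$ and $\|\ell_j\|_\infty\le1$.

By (S.4), each $\ell_j$ is Lipschitz with constant $\Lambda=n^{1/4}e^L$, and $|\ell_j(x)|\le n^{1/4}e^{-x}$. Also $\ell_j(0)=0$. Thus $0,x_1,\dots,x_m$ are $1/\Lambda$-separated and at most $(\log n)/4$. Place on a line:

- $m$ probe sites at $\sqrt{x_1},\dots,\sqrt{x_m}$;
- a cluster of $m^4$ sites at $-i/(n\Lambda)$, for $0\le i<m^4$;
- the remaining sites at $-n,-2n,\dots$.

All distances lie in $[1/(n\Lambda),2n^2]$. Hence $R\le2n^{13/4}\sqrt{R_0}\le R_0$ for large $n$.

*Part 3, step 3: the covariances.* Let $\mathcal V=\mathcal V(m,\lfloor m/4\rfloor)$, placed on the probe sites. Its size satisfies $\log M\asymp m$. With $\delta$ as in Lemma 2, define
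$$
\gamma_v(h)=1\{h=0\}+m^{-6}\sum_{k=0}^me^{-w_kh^2}+\delta m^{-2}\sum_{j=1}^mv_j\ell_j(h^2),\qquad\Sigma_v=[\gamma_v(h_{ij})].
$$
The last term changes each coefficient of $e^{-w_kh^2}$ by at most $\delta m^{-3/2}n^{1/4}\le m^{-6}$. So $\gamma_v$ has the form in A5, and its continuous part has mass $(m+1)m^{-6}$. Bounding row sums gives $\|\Sigma_v-I\|=O(1/m)$. In particular, A1 holds with $B=2$.

Let $u$ equal $m^{-2}$ on the cluster and zero elsewhere. It is an $s$-sparse unit vector orthogonal to $\mathcal V$. Consider
$$
\Sigma_v-\Sigma_{\tilde v}-\delta\{u(v-\tilde v)^\top+(v-\tilde v)u^\top\}.
$$
Its diagonal is zero. After division by $\delta m^{-2}$, its other entries are bounded as follows.

- Between two probes, they are at most $2\sqrt m$.
- Within the cluster, or between the cluster and a probe, they are at most $Km^{9/2}\sqrt{\log n}/n$, by the Lipschitz bound.
- If a remaining site is involved, they are at most $e^{-n}$.

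The Frobenius norm is therefore $O(\delta m^{-1/2})=o(\delta)$. Apart from exponentially small entries, $\Sigma_v-\Sigma_{\tilde v}$ is supported on a block of order at most $2m^4$. Its trace norm is thus $O(m^2\delta)=o(1)$. Lemma 2 applies, and $m\asymp\log n\log R_0$. ∎

## S3 Proofs for consistency of TPE

**Proof of Theorem 3.** Put $\delta=\sqrt{D/n}$. Let $A_0\in\mathcal N$ be closest to $\Sigma$, so that $\eta_0=\rho(A_0,\Sigma)\le\eta+\delta$.

Suppose $A$ beats $A_0$ and $r=\rho(A,A_0)\ge4\eta_0$. For the vector $x$ assigned to this pair, the triangle inequality gives $|\log(x^\top Sx/x^\top A_0x)|\ge r/2$. Hence
$$
\big|\log(x^\top Sx/x^\top\Sigma x)\big|\ge r/4 .
$$
The ratio has the law of $\chi^2_{n-2}/(n-2)$. By Chernoff's bound, its logarithm has tail probabilities at $\pm u$ of at most $\exp\{-\frac{n-2}2(e^{\pm u}-1\mp u)\}$. So $A$ beats $A_0$ with probability at most $2\exp\{-c_2nr\min(r,1)\}$, where $c_2$ is absolute.

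Let $r_0=K_1\sqrt{(D+t)/n}$ with $K_1$ large, and take $c$ in the theorem small enough that $r_0\le1$. Put $r_j=2^jr_0$. The members of $\mathcal N$ with $r_j\le\rho(A,A_0)<2r_j$ form a set of diameter at most $4r_j$. The logarithm of their number is at most
$$
D\{4r_j+\log(8r_j/\delta)\}\le12n\delta r_j\le\tfrac12c_2nr_0r_j ,
$$
because $\delta\le r_0/K_1$. Also $\min(r_j,1)\ge r_0$. A union bound now gives
$$
P\{G(A_0)>\max(4\eta_0,r_0)\}\le\sum_{j\ge0}2\exp(-\tfrac12c_2nr_0^22^j)\le e^{-t}.
$$
If $\hat\Sigma\ne A_0$, one of the two beats the other. Therefore $\rho(\hat\Sigma,A_0)\le\max\{G(\hat\Sigma),G(A_0)\}=G(A_0)$. With probability at least $1-e^{-t}$, we obtain $\rho(\hat\Sigma,\Sigma)\le5\eta_0+r_0$. ∎

**Proof of Theorem 4.** Put $Q=\hat\Sigma$. We use only that $Q$ is a function of $S$ and that
$$
\Sigma\preceq2Q,\qquad\lambda_{\max}(Q)\le2\lambda_{\max}(\Sigma). \tag{S.5}
$$
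In this proof, $\langle x,y\rangle=x^\top Q^{-1}y$ and $|x|^2=\langle x,x\rangle$. Write $z=U-\Delta$ and $v=\hat\Delta-\Delta$. Let $T_0$ and $T$ be the supports of $\Delta$ and $\hat\Delta$.

For $J\subset T_0^c$ with $|J|=j$, let $P_J$ be the orthogonal projection, in this inner product, onto the vectors supported on $T_0\cup J$. By (S.5), $|P_Jz|^2$ is stochastically dominated by $2\tau\chi^2_{s+j}$. We have $P(\chi^2_k>2k+3x)\le e^{-x}$ (Laurent and Massart, 2000). Take $x=t+1+H(j)$, and note that $\binom pj\le e^{H(j)-j}$ and $H(j)\ge2j$. With probability at least $1-e^{-t}$, simultaneously for all $J$,
$$
|P_Jz|^2\le\tau Z_j,\qquad Z_j=4s+12t+8H(j). \tag{S.6}
$$

Now let $j=|T\setminus T_0|$ and $m=|T_0\setminus T|$. On the event (S.6), $|\langle v,z\rangle|\le|v|\sqrt{\tau Z_j}$. Comparing the penalized criterion at $\hat\Delta$ and at $\Delta$ gives $|v|^2\le2\langle v,z\rangle+48\tau\{H(s)-H(|T|)\}$. Hence
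$$
\frac{|v|^2}{2\tau}\le2Z_j+48\{H(s)-H(|T|)\}. \tag{S.7}
$$
The function $H$ is concave with $H(0)=0$. So $H(|T|)\ge H(s+j)-H(m)$, and
$$
H(s+j)-H(s)\ge j\log\frac{ep}{s+j}\ge\frac{H(j)-s}2 .
$$
The last step uses $\log\{ep/(s+j)\}\ge1$ and $j\log(1+s/j)\le s$. Adding $Z_j$ to both sides of (S.7) therefore gives
$$
\frac{|v|^2}{2\tau}+Z_j\le36(s+t)+48H(m). \tag{S.8}
$$

Put $\ell=\log(e^2p/s)$. Then $H(m)\le m\ell+s$. At least $m-s_0$ of the missed coordinates are not weak, so (S.5) gives $|v|^2\ge200\tau\ell(m-s_0)$. Consequently $48m\ell\le48s_0\ell+|v|^2/(4\tau)$. Substituting in (S.8),
$$
\frac{|v|^2}{4\tau}+Z_j\le84s+36t+48s_0\ell . \tag{S.9}
$$
Since $\tau\le2/(\pi_0n)$, both $|v|^2$ and $|\langle v,z\rangle|$ are at most $K(\psi+t/n)$. ∎

## S4 Proofs for classification using TPE-LDA

**Lemma 3.** *Every rule has $\mathcal L\le C_p+\sqrt{C_p}$. For $b\ne0$, consider the rule that chooses class 1 when $b^\top(x-\hat\mu)>0$, and put $y=b^\top(\hat\mu-\mu)/\|b\|_\Sigma$. For any decomposition $y=y_1+y_2$,*
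$$
\mathcal L\le(1+C_p^{-1/2})\|b-\beta\|_\Sigma^2+(1+C_p)y_1^2+(1+\sqrt{C_p})|y_2| .
$$

**Proof.** Put $u_0=\sqrt{C_p}/2$ and $h=\Phi'(u_0)/\Phi(-u_0)$. The standard bound on Mills' ratio gives $h\le1+u_0$. Since $\log\Phi$ is concave,
$$
\Phi(-u_0+x)\le\Phi(-u_0)e^{hx}\qquad(x\in\mathbb R).
$$
Reversing a rule shows that $W\le1-W_{OPT}=\Phi(u_0)$. Taking $x=2u_0$ proves the first claim.

For the linear rule, $W=\frac12\{\Phi(-u+y)+\Phi(-u-y)\}$, where $u=b^\top\Delta/(2\|b\|_\Sigma)$. Hence $\mathcal L\le h(u_0-u)+\log\cosh(hy)$. Moreover,
$$
u_0-u=\frac{u_0}2\Big\|\frac b{\|b\|_\Sigma}-\frac\beta{\|\beta\|_\Sigma}\Big\|_\Sigma^2\le\frac{\|b-\beta\|_\Sigma^2}{\sqrt{C_p}} .
$$
Finally, $\log\cosh(hy)\le h^2y_1^2/2+h|y_2|$. ∎

**Proof of Theorem 5.** Let $c_3\in(0,1)$ be a small constant. If $\varepsilon>c_3C_p$, the first claim of Lemma 3 gives the bound. Assume from now on that $\varepsilon\le c_3C_p$. Then $\eta^2+(D+t)/n\le c_3$, so Theorem 3 applies. With probability at least $1-e^{-t}$,
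$$
\rho(\hat\Sigma,\Sigma)\le K\sqrt{\varepsilon/C_p}\le\log2 .
$$
We work on this event and on the event of Theorem 4. Put $b=\hat\Sigma^{-1}\hat\Delta$, $v=\hat\Delta-\Delta$ and $z=U-\Delta$.

*The direction.* Since $b-\beta=\hat\Sigma^{-1}v+(\hat\Sigma^{-1}-\Sigma^{-1})\Delta$,
$$
\|b-\beta\|_\Sigma\le\sqrt2\,\|v\|_{\hat\Sigma^{-1}}+\big(e^{\rho(\hat\Sigma,\Sigma)}-1\big)\sqrt{C_p}\le K\sqrt\varepsilon .
$$
For small $c_3$, it follows that $\|b\|_\Sigma\ge\sqrt{C_p}/2$.

*The intercept.* Let $\xi$ be the mean of all $n$ observations minus its expectation. Then $\xi\sim N(0,\Sigma/n)$, and $\xi,z,S$ are independent. With $\alpha=(n_2-n_1)/(2n)$ we have $\hat\mu-\mu=\xi+\alpha z$. Thus $y=y_1+y_2$, where
$$
y_1=\frac{b^\top\xi+\alpha\,\Delta^\top\hat\Sigma^{-1}z}{\|b\|_\Sigma},\qquad y_2=\frac{\alpha\,v^\top\hat\Sigma^{-1}z}{\|b\|_\Sigma}.
$$
Given $(z,S)$, the variable $b^\top\xi/\|b\|_\Sigma$ is $N(0,1/n)$. Given $S$, the variable $\Delta^\top\hat\Sigma^{-1}z$ is centred normal with variance at most $4\tau C_p$. Outside an event of probability $2e^{-t}$, we therefore have $y_1^2\le Kt/n$. Theorem 4 gives $|y_2|\le K\varepsilon/\sqrt{C_p}$.

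Since $(1+C_p)t/n\le\varepsilon$, Lemma 3 yields $\mathcal L\le K(1+C_p^{-1/2})\varepsilon$. The total failure probability is at most $4e^{-t}$.

For the last assertion, note that the bound in the theorem is at most $K(\varepsilon+\sqrt\varepsilon)$. Also $\varepsilon\le(1+t)\{\psi+C_p(\eta^2+D/n)\}$, because $\psi\ge1/n$ and $D\ge1$. Let $n\to\infty$ and then $t\to\infty$. ∎

**Proof of Corollaries 1 and 2.** In Corollary 1, Theorem 1 gives $D=O(1)$. The function $s\log(ep/s)$ increases on $[1,p]$. So Theorem 5 gives the upper bound uniformly over $\Theta(\mathcal S,s,C)$. The two lower bounds in Theorem 2(1) prove necessity. For $C\le n$, their maximum has the stated order.

The sufficient conditions in Corollary 2 follow from Theorems 1 and 5 and the Remarks on A4. Its last sentence follows from Theorem 2(3) with $R_0=n^7$ and $s=\lceil7^4(\log n)^8\rceil$, for which $\psi\to0$. ∎

**A polynomial time version.** Assume A1–A2 with fixed $B$ and $q$. Replace $\mathcal S$ by the matrices indexed by an $n^{-1/2}$-net of $\Xi$. There are $O(n^{q/2})$ of them. The dimension bound still holds, and $\eta$ increases by at most $B^2/\sqrt n$.

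In step 4, replace $\hat\Sigma$ by $Q=\lambda_{\max}(\hat\Sigma)I$. The minimizer is then found by sorting the $|U_j|$. This $Q$ satisfies (S.5), so (S.9) holds for it. Also $\|v\|^2_{\hat\Sigma^{-1}}\le B^2\|v\|^2_{Q^{-1}}$.

Intersecting with the event (S.6) for $\hat\Sigma$ gives $|v^\top\hat\Sigma^{-1}z|\le\|v\|_{\hat\Sigma^{-1}}\sqrt{\tau Z_j}$, and hence the inequality of Theorem 4. Theorem 5 therefore holds for this version with probability at least $1-5e^{-t}$, and with $K$ depending also on $B$.
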